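# The Evaluation Cost of Guided Generation under Gaussian Process Rewards: Nearly Tight Dimension-Free Bounds in Two Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models can be steered toward high values of a black-box reward with far fewer evaluations than it would take to learn the reward. We study how many are needed when the reward $f$ is drawn from a unit-variance Gaussian process (GP) prior and observed with noise variance $\tau^2$. The goal is to sample, in total variation, from the generator's distribution tilted by $e^{\beta f}$.

Suppose first that the kernel similarity of samples generated from correlated noise concentrates at scale $\beta^{-4}$, up to logarithms and at fixed accuracy. This is a high-dimensionality condition. Then $\tilde O((1+\tau^2)\beta^2\min\{\beta^2,1+\log\Lambda\})$ evaluations suffice, where $\Lambda$ measures sensitivity to the generator's noise. For $\tau\ge1$, this is optimal in the worst case up to logarithms.

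Suppose instead that the kernel is an RBF kernel on a bounded embedding satisfying a trace-bounded Lipschitz condition, in any dimension. With unrestricted computation, at fixed accuracy and fixed $\tau\ge1$, the worst-case number of evaluations is $\exp(\Theta(\log^2\beta/\log\log\beta))$.

## 1 Introduction

In molecular design, plasma control and personalized image generation, unlabeled data are plentiful and each reward evaluation is expensive. Hu et al. (2026) propose BReaD for this setting. It fits a GP to the observed rewards and uses the fit to guide a pre-trained diffusion model. In their experiments, a few dozen evaluations compete with guidance by exact gradients.

Existing theory does not explain such small budgets. The total-variation (TV) bound of Hu et al. requires the GP to approximate the reward uniformly, and it contains a posterior-averaging term that does not vanish with more data. GP bandit bounds scale with the information gain, which grows quickly with the dimension (Srinivas et al., 2010). For worst-case Lipschitz rewards, the optimal dimension-free cost is exponential in the squared tilt (Vence-Nogueira, 2026). Further related work is in Appendix A. We therefore ask:

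<p align="center"><i>How many evaluations of a GP reward does it take to generate from the correct high-reward distribution?</i></p>

A natural baseline selects from $M$ unguided samples. Such a pool contains a reward above $y$ with probability at most $Me^{-y^2/2}$. For smooth high-dimensional models and $y$ up to a small power of the dimension, we show that $\tilde\Theta(y^2)$ evaluations are necessary and sufficient at constant noise. The cost is thus nearly logarithmic in the rarity of the samples produced.

Our contributions are the following.

- **High-dimensional regime.** For any generator and kernel whose similarities concentrate sufficiently, we sample the tilt with $\tilde O((1+\tau^2)\beta^2\min\{\beta^2,1+\log\Lambda\})$ evaluations and about as many generator calls (Theorem 1). The result extends to the reward-conditioned target of BReaD (Corollary 1).
- **Arbitrary dimension.** For deep RBF kernels on bounded, suitably Lipschitz embeddings, quasi-polynomially many evaluations in $\beta$ suffice, whatever the dimension and spectrum (Theorem 2). This result counts evaluations only.
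- **Lower bounds.** For $\tau\ge1$, the first bound is optimal up to logarithmic factors and the second up to the constant in the exponent (Theorem 3).
- **A separation.** In a standard $d$-dimensional model covered by Theorem 1, exact sampling from the GP-conditioned distribution analyzed by Hu et al. needs $\Omega(d)$ evaluations to reach a large target reward (Proposition 1).

All guarantees are averages over the GP prior, and all targets are tilts of the generator's own distribution.

## 2 Preliminaries

Throughout, $C,c>0$ are absolute constants that may change from line to line. Subscripts indicate dependence on parameters.

### 2.1 Pre-Trained Samplers

A diffusion or flow sampler with finitely many steps is a measurable map $G:\mathbb R^d\to\mathcal X$, applied to the vector $Z\sim\mathcal N(0,I_d)$ of all the noise that it uses. We write $q$ for the law of $G(Z)$. Since $q$ is the reference distribution, we need no assumption on score accuracy.

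### 2.2 Gaussian Process Rewards

Let $f\sim\mathcal{GP}(0,\kappa)$, where $\kappa(x,x)=1$ and $\kappa$ has a measurable feature map into a separable Hilbert space $\mathcal H$. Let $\Phi(z)$ be the unit feature vector of $G(z)$. Then
$$F(z):=f(G(z))=\theta(\Phi(z)),$$
where $\theta$ is the standard Gaussian linear functional (isonormal process) on $\mathcal H$. We use a jointly measurable version of $f$. An evaluation at $x\in\mathcal X$ returns $f(x)+\tau\zeta$ with fresh $\zeta\sim\mathcal N(0,1)$.

### 2.3 Guided Generation

The reward-tilted and reward-conditioned targets are
$$q_\beta(dx)\propto e^{\beta f(x)}q(dx),\qquad q_{y^\star}(dx)\propto\mathcal N(y^\star;f(x),\tau^2)\,q(dx).$$

## 3 Guidance Sampling without Learning the Reward

### 3.1 Problem Setup

An algorithm knows $G,\kappa,\tau$, evaluates $f$ adaptively, and outputs $\hat X$. Its *error* is
$$\mathbb E_f\,D_{\rm TV}\big(\mathrm{law}(\hat X\mid f),\,q_\beta\big),$$
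and its *cost* is its expected number of evaluations. We take $\beta\ge1$ and $\varepsilon\in(0,1/2)$, and set $\ell=\log(10\beta/\varepsilon)$.

For independent standard Gaussians $Z,Z'$ and $\rho\in[0,1]$, define
$$K_\rho=\kappa\big(G(Z),G(\rho Z+\sqrt{1-\rho^2}Z')\big),\qquad \xi(\rho)=\mathbb EK_\rho .$$
The Hermite expansion of $\Phi$ shows that $\xi$ is a power series with nonnegative coefficients summing to one. Put
$$v=1-\xi(0),\qquad \Lambda=\xi'(1)/v\in[1,\infty],\qquad S=\min\{\beta^2,\,1+\log\Lambda\}.$$
Here $v$ is the expected variance of the reward under $q$, which we assume is positive.

**Assumption 1 (Concentrated similarities).** For all $\rho\in[0,1]$, $\mathrm{Var}(K_\rho)\le1/D$. Moreover, $\mathbb Ee^{s(K_0-\xi(0))}\le e^{s^2/(2D)}$ for all $s\in\mathbb R$.

The parameter $D$ is an effective dimension, and the assumption involves only unlabeled samples. If $\Phi$ is $\lambda$-Lipschitz, Gaussian concentration gives $D=1/(4\lambda^2)$. In the *standard example* $G(z)=z$, $\kappa(x,x')=e^{-\|x-x'\|^2/(2d)}$, we have $D=d/4$, and $v$ and $\Lambda$ are of order one. The assumption itself requires neither isotropy nor differentiability.

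**Assumption 2 (Deep RBF kernel).** The kernel is $\kappa(x,x')=e^{-\|g(x)-g(x')\|^2/2}$ for a Euclidean embedding $g$, and $\psi=g\circ G$ satisfies $\|\psi\|\le R$ for some $R\ge1$. There is a matrix $\Gamma\succeq0$ with $\mathrm{Tr}\,\Gamma\le R^2$ such that $z\mapsto\langle a,\psi(z)\rangle$ is $\sqrt{a^\top\Gamma a}$-Lipschitz for every vector $a$.

This assumption allows any dimension and any spectrum of $\Gamma$ with bounded trace.

### 3.2 Guided Sampling in Noise Space

We build the input of $G$ as a sum of Gaussian increments on a grid $0=t_0<\dots<t_J=1$, with $h_j=t_j-t_{j-1}$. Each increment is chosen by rejection, using a randomized estimate $W_j(b,u)$ of its log weight. The acceptance rule is a Poisson product, as in Beskos and Roberts (2005) and Chen et al. (2026a,b). Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

> **Algorithm 1.** Set $b_0=0$. For $j=1,\dots,J$:
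> 1. Draw $u\sim\mathcal N(0,I_d)$ and $N\sim\mathrm{Poisson}(2)$.
> 2. Compute independent copies $W^{(1)},\dots,W^{(N)}$ of $W_j(b_{j-1},u)$ from fresh evaluations.
> 3. With probability $\prod_{i\le N}\frac{1+\mathrm{clip}(W^{(i)})}2$, set $u_j=u$ and $b_j=b_{j-1}+\sqrt{h_j}\,u_j$. Otherwise return to step 1.
>
> Output $\hat X=G(b_J)$.

**Subroutine I. Amplified comparisons.** Let $L=\lceil C_0\ell\rceil$ for a large absolute constant $C_0$, and let $J=\lceil\beta^2L\rceil$. Choose the grid so that $\xi(t_j)=\xi(0)+jv/J$, and set $r_j=\sqrt{h_j/(1-t_{j-1})}$.

We weight an increment by the change it causes in the *expected* final reward. This change is small and expensive to measure directly. We therefore exaggerate the increment, using probes
$$z^r=b+\sqrt{1-t_{j-1}}\,\big(ru+\sqrt{1-r^2}\,\omega\big),\qquad\omega\sim\mathcal N(0,I_d),$$
and interpolate back to its true size $r=r_j$. Lemma 1 in Appendix B provides a weight $0<w_j\le\min\{1,2L^2r_j\}$ and finitely supported probability measures $\nu_j^\pm$ on $[0,1]$ with
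$$\sup_{k\ge1}\Big|w_j\int r^k\,d(\nu_j^+-\nu_j^-)-r_j^k\Big|\le2^{-L}.\tag{1}$$
Let $m_j=\lceil(1+\tau^2)\beta^2w_j^2L^2\rceil$. For $i\le m_j$, let $y_i^\pm$ be an evaluation at $G(z^r)$, with fresh $r\sim\nu_j^\pm$ and fresh $\omega$. Return
$$W_j(b,u)=\frac{\beta w_j}{m_j}\sum_{i\le m_j}(y_i^+-y_i^-).$$
This subroutine fits no surrogate and uses the kernel only through the scalar function $\xi$. Each evaluation takes one call to $G$.

**Theorem 1 (High-dimensional regime).** Under Assumption 1, Algorithm 1 with Subroutine I has cost at most
$$C(1+\tau^2)\,\beta^2S\,\ell^7$$
and error at most $\bar\varepsilon:=\varepsilon+C\beta^4\ell^2/\sqrt D$. Moreover, for every $s>0$,
$$\mathbb P\big(|f(\hat X)-\beta v|>1+s\big)\le2e^{-s^2/2}+\bar\varepsilon.\tag{2}$$

**Corollary 1 (Reward-conditioned sampling).** Let $\tau>0$ and $\beta:=y^\star/(v+\tau^2)\ge1$. Suppose that Assumption 1 holds with $D\ge C_{\tau,\varepsilon}\beta^8\ell^4$. Then $q_{y^\star}$ can be sampled with expected TV error $\varepsilon$ at cost at most $C_{\tau,\varepsilon}\beta^2S\ell^7$.

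*Proof.* See Appendix B. ∎

**Subroutine II. Local GP estimates.** When similarities do not concentrate, we use the exact log weights. Take $t_j=j/J$ and
$$V_j(b)=\log\mathbb E_\omega\exp\big(\beta F(b+\sqrt{1-t_j}\,\omega)\big).$$
Let $\hat V_j(b)$ be the GP posterior mean of $V_j(b)$ given a fresh batch of measurements, and return
$$W_j(b,u)=\hat V_j(b+\sqrt{h_j}\,u)-\hat V_{j-1}(b).$$
The batch only has to determine *average* rewards, under distributions within a bounded KL divergence of $\mathcal N(b,(1-t_j)I)$. Averaging suppresses the many weak directions of the embedding, which removes the dependence on dimension. Appendix C specifies $J$ and the batch.

**Theorem 2 (Arbitrary dimension).** Under Assumption 2, Algorithm 1 with Subroutine II has error at most $\varepsilon$ and cost at most
$$(1+\tau^2)\exp\big(C_R\,\ell^2/\log\ell\big).$$
No bound on running time is claimed.

*Proof.* See Appendix C. ∎

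## 4 Lower Bounds

The following bounds allow unlimited computation and adaptive evaluations anywhere in $\mathcal X$.

**Theorem 3.** There are absolute constants $C,c>0$ such that the following hold for $\beta\ge C$.

**(a)** Let $(G,\kappa)$ be any pair with $\beta v\ge C$ that satisfies Assumption 1 with $D\ge C\beta^8\log^4\beta$. Then error $1/4$ requires cost at least $c(1+\tau^2)\beta^2v^2$.

**(b)** Let $\tau\ge1$, and let $1\le m\le c\beta^2/\log(\beta\tau)$ be an integer. There are pairs satisfying Assumption 1 with arbitrarily large $D$, with $v\ge1/2$ and $\log\Lambda\le Cm\log(\beta\tau)$, for which error $1/4$ requires cost at least $c\tau^2\beta^2m/\log(\beta\tau)$.

**(c)** Let $\tau\ge1$. There is a pair satisfying Assumption 2 with $R=1$ for which error $1/4$ requires cost at least $\exp(c\log^2\beta/\log\log\beta)$.

Part (a) makes Theorem 1 nearly optimal on every sufficiently high-dimensional instance with $v$ and $\Lambda$ of order one. Part (b) shows that the factor $S$ is needed throughout its range, up to logarithms. Part (c) matches Theorem 2. It also shows that Assumption 1 cannot be dropped from Theorem 1.

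We next consider the distribution that the reward-directed subroutine of BReaD aims to sample. Write $\mu_n$ and $\sigma_n^2$ for the posterior mean and variance after $n$ evaluations.

**Proposition 1.** Let $\Phi$ be $\lambda$-Lipschitz and $\tau>0$. After any $n$ adaptive evaluations, draw $X$ from the law proportional to $\mathcal N(y^\star;\mu_n(x),\sigma_n^2(x)+\tau^2)\,q(dx)$. Then
$$\mathbb E|f(X)|\le2+\frac{\lambda}{\tau}\sqrt{n\,((y^\star)^2+2)}.$$

*Proof of Theorem 3 and Proposition 1.* See Appendix D. ∎

In the standard example, $\lambda^2=1/d$. At fixed $\tau$ and large $y^\star$, this distribution therefore needs $\Omega(d)$ evaluations to produce rewards of order $y^\star$. Corollary 1 needs $\tilde O((y^\star)^2)$ for all sufficiently large $d$. The proposition does not cover guidance with an inflated strength.

## 5 Discussion

Under a GP prior, generating one correctly distributed high-reward sample can be much cheaper than learning the reward. High effective dimension helps. It makes the change in expected reward an accurate log weight, and this change can be measured along each proposed direction. The hard instance in Theorem 3(c) has intermediate dimension, of order $\beta$.

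Three limitations remain. We have not optimized the logarithmic factors or the requirement $D\gtrsim\beta^8$, so the results describe scaling and do not certify a budget of a few dozen evaluations. We do not know whether Theorem 2 can be achieved with comparably few generator calls. Finally, we assume a correctly specified prior.

## Appendix A. Related Work

**Generative black-box optimization.** Hu et al. (2026) and Ancilli et al. (2026) tilt a generator by a fitted surrogate. Yeh et al. (2024) combine candidate noise vectors according to their rewards. Takakura et al. (2026) guide by the conditional expected reward, which is also the quantity behind Subroutine I. They prove reward improvement and observe that this guidance need not produce the tilt. Theorem 1 gives conditions under which a noise-space version does, with a nearly optimal evaluation count.

**Complexity of tilting.** Vence-Nogueira (2026) shows that tilting a Gaussian by a worst-case $L$-Lipschitz log weight takes $\Theta(Le^{L^2/8})$ exact evaluations. That work also builds samples along a Gaussian path. Our bounds replace the worst case by a GP prior and allow noise. Moitra et al. (2026) study the computational cost of known quadratic rewards. Subroutine II follows the reduction from sampling to counting of Jerrum et al. (1986). Modeling representations as Lipschitz images of Gaussians follows Seddik et al. (2020).

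**Random Gibbs measures.** We use planting (Achlioptas and Coja-Oghlan, 2008), which is central to the spin-glass samplers of El Alaoui et al. (2022) and Huang et al. (2024). Those samplers have access to the Hamiltonian and its gradients. Lee and Wu (2024) sample sequentially from a Gaussian landscape on a tree. These works treat specific covariance structures at tilts that grow with the system size. We treat general covariances at smaller tilts and count noisy scalar evaluations.

## Appendix B. Analysis of Subroutine I

### B.1 Preliminaries

Let $P_0$ be the law under which $\theta,u_1,\dots,u_J$ are independent and standard Gaussian. For either subroutine, define
$$\tilde a_j(b,u)=\mathbb E[\mathrm{clip}(W_j(b,u))\mid\theta,b,u],\qquad A_j=\mathbb E_ue^{\tilde a_j(b_{j-1},u)}.$$
By the Poisson generating function, a proposal is accepted with probability $e^{\tilde a_j-1}\ge e^{-2}$. Each step therefore calls the estimator at most $2e^2$ times in expectation. The joint law $Q$ of $\theta$ and the accepted increments satisfies
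$$\frac{dQ}{dP_0}=\prod_{j=1}^J\frac{e^{\tilde a_j(b_{j-1},u_j)}}{A_j}.\tag{3}$$

Let $P^\star$ have density $e^{\beta F(b_J)}/\mathbb E_Ze^{\beta F(Z)}$ with respect to $P_0$. Under both $Q$ and $P^\star$, $\theta$ has its prior law, so the error is at most $D_{\rm TV}(Q,P^\star)$. We will use
$$D_{\rm TV}(P,Q)=\mathbb E_P(1-dQ/dP)_+\le\mathbb E_P(\log dP/dQ)_+.\tag{4}$$

**Lemma 1.** There exist $w_j$ and $\nu_j^\pm$ as in Subroutine I that satisfy (1).

*Proof.* If $2L^2r_j\ge1$, take $w_j=1$ and point masses at $r_j$ and $0$.

Otherwise $r_j<1/2$. For polynomials $P$ of degree at most $L$, the Markov brothers' inequality gives
$$|P(r_j)-P(0)|\le4L^2r_j\max_{[0,1/2]}|P|.$$
By the Hahn–Banach and Carathéodory theorems, $P\mapsto P(r_j)-P(0)$ is integration against a finitely supported signed measure on $[0,1/2]$ of total variation at most $4L^2r_j$. This measure has mass zero, so it equals $w_j(\nu_j^+-\nu_j^-)$ with $w_j\le2L^2r_j<1$. The expression in (1) vanishes for $k\le L$ and is at most $2\cdot2^{-k}$ for $k>L$. ∎

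### B.2 The Planted Law

Put $\eta=\beta^2/\sqrt D$ and $\Delta=v/J$, so that $\beta^2\Delta\le1/L$. We may assume
$$\beta^2L^2\eta\le1,\tag{5}$$
since otherwise the error bound is trivial. Define
$$\varphi_j(b)=\mathbb E_\omega\Phi(b+\sqrt{1-t_j}\,\omega),\qquad\delta_j(b,u)=\varphi_j(b+\sqrt{h_j}\,u)-\varphi_{j-1}(b),$$
and let $a_j(b,u)=\beta\theta(\delta_j(b,u))$. Note that $\mathbb E_u\delta_j(b,u)=0$. Write $\varphi_0=\varphi_0(0)$ and
$$\bar\Phi=\Phi(b_J)-\varphi_0=\sum_j\delta_j(b_{j-1},u_j),\qquad Y=\langle\Phi(b_J),\varphi_0\rangle-\xi(0).$$
Then $\|\bar\Phi\|^2=v-2Y$.

The *planted law* $P^\sharp$ has density $\exp(\beta\theta(\bar\Phi)-\beta^2\|\bar\Phi\|^2/2)$ with respect to $P_0$. By the Cameron–Martin formula, under $P^\sharp$ the $u_j$ are still independent standard Gaussians, and
$$\theta=\theta_0+\beta\langle\bar\Phi,\cdot\rangle,$$
where $\theta_0$ is an isonormal process independent of them. Expectations in B.2–B.5 are under $P^\sharp$, extended by the estimator's randomness. By (3),
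$$\log\frac{dP^\sharp}{dQ}=\sum_j(a_j-\tilde a_j)(b_{j-1},u_j)+\sum_j\Big(\log A_j-\frac{\beta^2\Delta}2\Big)+\beta^2Y.\tag{6}$$

We write $X\approx X'$ if $\mathbb E|X-X'|\le C(\eta+\beta^4e^{-cL})$, with $C,c$ independent of $C_0$. We will show that every summand in (6) is $\approx0$.

The variance assumption enters through one observation. Let $z,z'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $\rho\in[0,1]$. Then $\langle\Phi(z),\Phi(z')\rangle$ has the law of $K_\rho$. Hence
$$\text{every conditional expectation of }\langle\Phi(z),\Phi(z')\rangle\text{ is within }D^{-1/2}\text{ of }\xi(\rho)\text{ in }L^2.\tag{7}$$
This applies to inner products involving the $\varphi_j$, by completing each argument with its own independent noise $\omega$.

Fix $j$. Write $b=b_{j-1}$ and $t=t_{j-1}$, and drop the index $j$ from $\delta,a,\tilde a,w,m,W$. Let $u,u'$ be fresh independent standard Gaussians. Expanding into four inner products and applying (7) gives
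$$\big\|\,\|\delta(b,u)\|^2-\Delta\big\|_{L^2},\quad\|\langle\delta(b,u),\delta(b,u')\rangle\|_{L^2},\quad\|\langle\bar\Phi,\delta(b,u)\rangle\|_{L^2}\ \le\ \frac4{\sqrt D}.\tag{8}$$
The correlations in the three expansions are $(t_j,t,t,t)$, $(t,t,t,t)$ and $(t,t,0,0)$. By Chebyshev's inequality and (5),
$$\mathbb P\big(\beta^2\|\delta(b,u)\|^2>2/L\big)\le16\eta^2L^2\le16\eta/\beta^2.\tag{9}$$

### B.3 Bounding the Estimation Error

**Lemma 2.** We have $\tilde a(b,u)\approx a(b,u)$, both for $u=u_j$ and for a fresh Gaussian $u$.

*Proof.* Let $z_i^\pm$ be the probes, and put
$$T=\frac wm\sum_{i\le m}\big(\Phi(z_i^+)-\Phi(z_i^-)\big),\qquad\bar T=\mathbb E[T\mid b,u].$$
Since $W$ equals $\beta\theta(T)$ plus centered observation noise,
$$a-\tilde a=\beta\theta(\delta(b,u)-\bar T)+\mathbb E[W-\mathrm{clip}(W)\mid\theta,b,u].$$

*Step A. Interpolation.* Expand $u\mapsto\Phi(b+\sqrt{1-t}\,u)$ into Hermite components $\Psi_k(b,u)$. They are orthogonal, and $\sum_k\mathbb E\|\Psi_k\|^2=1$. Mehler's formula gives $\mathbb E_\omega\Phi(z^r)=\sum_kr^k\Psi_k$. In particular, $\delta=\sum_{k\ge1}r_j^k\Psi_k$. Thus (1) gives $\mathbb E\|\delta-\bar T\|^2\le4^{-L}$. Since $\|\bar\Phi\|\le2$,
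$$\mathbb E|\beta\theta(\delta-\bar T)|\le\beta(1+2\beta)2^{-L}.$$
It remains to show that $(|W|-1)_+\approx0$.

*Step B. A good event.* Given $(b,u)$, the vector $T$ is an average of $m$ independent vectors of norm at most $2w$. By the bounded differences inequality, with probability at least $1-e^{-L/2}$,
$$\beta\|T-\bar T\|\le\frac{2\beta w(1+\sqrt L)}{\sqrt m}\le\frac4{\sqrt L}.$$
Also, $\beta\|\delta-\bar T\|\le L^{-1/2}$ with probability at least $1-\beta^2L4^{-L}$. Together with (9), these bounds show that the event
$$\mathcal E=\big\{\beta\|T\|\le7/\sqrt L,\ \ \beta^2\|\delta(b,u_j)\|^2\le2/L\big\}$$
satisfies $\beta^2\mathbb P(\mathcal E^c)\approx0$.

The event $\mathcal E$ is determined by $u$, the increments and the probes. Given these, the expectation of $|W|$ is at most $C\beta^2$, because $\|T\|\le2$ and the observation noise in $W$ has variance at most $2/L^2$. Hence $|W|\mathbf 1_{\mathcal E^c}\approx0$.

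*Step C. Clipping on the good event.* Write $W=W_1+W_2+W_3$, where $W_1$ is $\beta\theta_0(T)$ plus the observation noise, and
$$W_2=\beta^2\langle\delta(b,u_j),T\rangle,\qquad W_3=\beta^2\langle\bar\Phi-\delta(b,u_j),T\rangle.$$
On $\mathcal E$, the variable $W_1$ is conditionally a centered Gaussian with variance at most $C/L$, and $|W_2|\le10/L\le1/2$.

For $W_3$, note that
$$\bar\Phi-\delta(b,u_j)=\big(\Phi(b_J)-\varphi_j(b_j)\big)+\big(\varphi_{j-1}(b)-\varphi_0\big).$$
A probe $z^r$ has the same covariance with $b_J$ as with $b_j$, and it has covariance $tI$ with $b$. By (7), the inner product of the displayed vector with $\Phi(z^r)$ is within $4/\sqrt D$ of $\xi(t)-\xi(0)$ in $L^2$. This constant does not depend on $r$, so it cancels between the two signs in $T$. Therefore $\mathbb E|W_3|\le8\eta$.

On $\mathcal E$ we have $(|W|-1)_+\le(|W_1|-\frac12)_++|W_3|$. Its expectation over $\mathcal E$ is at most $Ce^{-cL}+8\eta$. ∎

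### B.4 Bounding the Normalizers

**Lemma 3.** We have $\log A_j\approx\beta^2\Delta/2$.

*Proof.* For a fresh $u$, let $X=\beta\theta_0(\delta(b,u))$ and $s=\beta^2\|\delta(b,u)\|^2$. Lemma 2 and the third bound in (8) give $\tilde a(b,u)\approx X$. Since $|\tilde a|\le1$, it follows that $e^{\tilde a(b,u)}\approx e^{\mathrm{clip}(X)}$.

Define
$$U=\mathbf 1\{s\le2/L\}\,\big(e^{X-s/2}-1-X\big).$$
We claim that
$$e^{\mathrm{clip}(X)}\approx e^{\beta^2\Delta/2}(1+X+U).\tag{10}$$
Given $(b,u)$, we have $X\sim\mathcal N(0,s)$. If $s\le2/L$, the right side is $e^{\beta^2\Delta/2}e^{X-s/2}$. Comparing each side with $e^X$ bounds their conditional $L^1$ distance by $Ce^{-cL}+C|s-\beta^2\Delta|$. If $s>2/L$, the conditional distance is at most $C\beta$. Now (8) and (9) give (10).

Average (10) over $u$, and note that $\mathbb E_uX=0$. For an independent $u'$, let $\gamma=\beta^2\langle\delta(b,u),\delta(b,u')\rangle$. When both indicators equal one, $|\gamma|\le1$ and
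$$\mathbb E_{\theta_0}[U(u)U(u')]=e^\gamma-1-\gamma\le\gamma^2.$$
By (8), $\mathbb E(\mathbb E_uU)^2\le16\eta^2$. Hence $A_j\approx e^{\beta^2\Delta/2}$. Both quantities lie in $[1/e,e]$, where the logarithm is Lipschitz. ∎

### B.5 Putting the Bounds Together

**Error.** By (4), (6) and Lemmas 2 and 3,
$$D_{\rm TV}(P^\sharp,Q)\le CJ(\eta+\beta^4e^{-cL})\le\varepsilon/2+C\beta^4\ell/\sqrt D$$
when $C_0$ is large enough.

Let $P^\flat=e^{-\beta^2Y}P^\sharp$, a finite measure. Since $Y$ is a conditional expectation of a copy of $K_0-\xi(0)$, it is centered and $1/D$-sub-Gaussian. Therefore
$$\|P^\flat-P^\sharp\|_1=\mathbb E|e^{-\beta^2Y}-1|\le(e^{2\eta^2}-1)^{1/2}\le2\eta.$$

The density of $P^\flat$ is $\exp(\beta F(b_J)-\beta\theta(\varphi_0)-\beta^2v/2)$, so $P^\flat$ and $P^\star$ have the same conditional law given $\theta$. Their $L^1$ distance equals that of their $\theta$-marginals. Since $P^\star$ and $Q$ have the same $\theta$-marginal, this distance is at most $\|P^\flat-Q\|_1$. Thus
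$$D_{\rm TV}(Q,P^\star)\le\|P^\flat-Q\|_1\le2D_{\rm TV}(P^\sharp,Q)+2\eta\le\bar\varepsilon.$$

**Reward.** Under $P^\sharp$, we have $F(b_J)=\beta v-\beta Y+\theta_0(\Phi(b_J))$. The last term is standard normal, and $\mathbb P(\beta|Y|>1)\le\eta$. Passing from $P^\sharp$ to $Q$ gives (2).

**Cost.** Convexity of $\xi$ gives $v/J\le\xi'(1)(1-t_{J-1})$. Hence
$$\sum_jr_j^2\le\min\Big\{J,\ 1+\int_0^{t_{J-1}}\frac{dt}{1-t}\Big\}\le\min\{J,1+\log(J\Lambda)\}\le C\ell S.$$
The cost is at most
$$4e^2\sum_jm_j\le CJ+C(1+\tau^2)\beta^2L^6\sum_jr_j^2\le C(1+\tau^2)\beta^2S\ell^7.$$
This proves Theorem 1. ∎

### B.6 Proof of Corollary 1

Draw $x\sim q_\beta$, and let $\bar y$ be the mean of two evaluations at $x$. Accept $x$ with probability $e^{-(\bar y-\beta v)^2/\tau^2}$. Averaged over the noise, this probability is
$$2^{-1/2}e^{-(f(x)-\beta v)^2/(2\tau^2)}.$$
Since $\beta(v+\tau^2)=y^\star$, completing the square shows that an accepted point has law $q_{y^\star}$.

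Apply Theorem 1 with $\bar\varepsilon\le\varepsilon/32$. By its error bound, (2) and Markov's inequality, there is $s_\varepsilon$ such that $q_\beta\{|f-\beta v|\le s_\varepsilon\}\ge1/2$ with probability at least $1-\varepsilon/4$ over $f$. For such $f$, the acceptance probability is at least $c_{\tau,\varepsilon}>0$. So some number $K=K(\tau,\varepsilon)$ of attempts succeeds with probability at least $1-\varepsilon/4$. If all attempts fail, output any point.

Finally, replace the $K$ exact draws by runs of Algorithm 1 with $\bar\varepsilon\le\varepsilon/(2K)$. The hypothesis on $D$ permits both choices of $\bar\varepsilon$. The total error is at most $\varepsilon$. ∎

## Appendix C. Analysis of Subroutine II

### C.1 Preliminaries

Let $p=8\beta^2$. Norms $\|\cdot\|_k$ of random variables are $L^k$ norms under $P_0$, extended by auxiliary randomness. We use two standard facts.

First, if $X$ is centered and $\sigma^2$-sub-Gaussian under $\pi$, the Donsker–Varadhan formula gives
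$$\mathbb E_\nu|X|\le\sigma\sqrt{2(D_{\rm KL}(\nu\|\pi)+1)}.\tag{11}$$

Second, a smooth function $V$ of a Gaussian vector with covariance $\Sigma$ satisfies (Pisier, 1986)
$$\mathbb E|V-\mathbb EV|^p\le(C\sqrt p)^p\,\mathbb E\|\Sigma^{1/2}\nabla V\|^p.\tag{12}$$
This bound is dimension-free and extends to $\mathcal H$ by finite-dimensional approximation.

For $\pi=\mathcal N(b,(1-t_j)I)$, call $\rho(z)=e^{\beta F(z)-V_j(b)}$ the *tilt density*. Jensen's inequality gives $V_j(b)\ge\beta\theta(\mathbb E_\pi\Phi)$. Since $\|\Phi-\mathbb E_\pi\Phi\|\le2$, we get $\mathbb E_\theta\mathbb E_\pi\rho^2\le e^p$. Also, $\rho$ has mean one. Hölder's inequality and interpolation then give, for any random variable $X$,
$$\mathbb E[\rho|X|]\le(\mathbb E\rho^2)^{1/p}\|X\|_p\le e\|X\|_p.\tag{13}$$

### C.2 Reduction to Value Estimation

Put $h=1/J$, and now let $a_j(b,u)=V_j(b+\sqrt h\,u)-V_{j-1}(b)$. Then $\mathbb E_ue^{a_j}=1$, and $dP^\star/dP_0=\exp\sum_ja_j(b_{j-1},u_j)$ is a tilt density. Moreover,
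$$\log A_j\le\mathbb E_u(e^{\tilde a_j}-e^{a_j})\le e\,\mathbb E_u|\tilde a_j-a_j|.$$
Combining (3), (4), (13) and the inequality $|x-\mathrm{clip}(x)|\le x^4$ gives
$$D_{\rm TV}(P^\star,Q)\le C\sum_j\|a_j-\tilde a_j\|_p\le C\sum_j\big(\|a_j\|_{4p}^4+\|W_j-a_j\|_p\big).\tag{14}$$

To bound the first term, let $z=b+\sqrt h\,u+\sqrt{1-t_j}\,\omega$. Obtain $z'$ by replacing $u$ with an independent copy $u'$. Set
$$X=\beta(F(z)-F(z')),\qquad\rho_1=e^{\beta F(z)-V_j(b+\sqrt hu)},\qquad\rho_2=e^{\beta F(z')-V_{j-1}(b)}.$$
Both $\rho_1$ and $\rho_2$ are probability densities in $(u',\omega)$, and
$$e^{-a_j}=\mathbb E_{u',\omega}[\rho_1e^{-X}],\qquad e^{a_j}=\mathbb E_{u',\omega}[\rho_2e^{X}].$$
Jensen's inequality gives $|a_j|^{4p}\le\mathbb E_{u',\omega}[(\rho_1+\rho_2)|X|^{4p}]$. By (13), $\|a_j\|_{4p}\le C\|X\|_{4p^2}$.

Work in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. Given $b$ and $\omega$, the $i$th coordinate of $\psi(z)-\psi(z')$ is a centered $\sqrt{2h\gamma_i}$-Lipschitz function of $(u,u')$. For $k\ge2$, Gaussian concentration and Minkowski's inequality bound the $L^k$ norm of $\|\psi(z)-\psi(z')\|$ by $CR\sqrt{kh}$.

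The RBF feature map is 1-Lipschitz, so $\|X\|_k\le C\beta kR\sqrt h$. Hence
$$\sum_j\|a_j\|_{4p}^4\le C\beta^{20}R^4/J.$$
Take $J=\lceil C\beta^{20}R^4/\varepsilon\rceil$ with $C$ large, so that these terms contribute at most $\varepsilon/2$ to (14).

### C.3 Averages Lie Near a Small Subspace

Fix $j,b$ and $\pi=\mathcal N(b,(1-t_j)I)$. Let $\alpha=(c\varepsilon/(\beta^2J))^2$ with $c$ small, and define
$$H=p\,(1+\log(1/\alpha)),\qquad\mathcal K=\{\mathbb E_\nu\Phi:\ D_{\rm KL}(\nu\|\pi)\le H\}.$$

**Lemma 4.** Every point of $\mathcal K$ is within $\alpha$ of a single subspace $E$ of dimension at most $N$, where $\log N\le C_R\ell^2/\log\ell$.

*Proof.* Split $\psi=(\psi',\psi'')$ after its first $k=\lceil CR^2H/\alpha^4\rceil$ coordinates. The second part may be empty. The kernel factorizes, so we may take $\Phi=\Phi'\otimes\Phi''$. Since $\gamma_{k+1}\le R^2/k$, the map $\Phi''$ is $R/\sqrt k$-Lipschitz.

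Let $\varphi''=\mathbb E_\pi\Phi''$. For fixed $z'$, the function
$$z\mapsto\langle\Phi''(z)-\varphi'',\Phi''(z')-\varphi''\rangle$$
is centered and $4R^2/k$-sub-Gaussian under $\pi$. If $D_{\rm KL}(\nu\|\pi)\le H$, then (11) gives
$$\big\|\mathbb E_\nu[\Phi'\otimes(\Phi''-\varphi'')]\big\|^2\le\mathbb E_{\nu\otimes\nu}\big|\langle\Phi''(z)-\varphi'',\Phi''(z')-\varphi''\rangle\big|\le2R\sqrt{\frac{2(H+1)}k}\le\frac{\alpha^2}4.$$
So $\mathbb E_\nu\Phi$ is within $\alpha/2$ of $(\mathbb E_\nu\Phi')\otimes\varphi''$.

Next, $\Phi'=e^{-\|\psi'\|^2/2}\bigoplus_{i\ge0}(\psi')^{\otimes i}/\sqrt{i!}$. The degrees $i\ge i_0$ have total squared norm
$$\mathbb P\big(\mathrm{Poisson}(\|\psi'\|^2)\ge i_0\big)\le R^{2i_0}/i_0!.$$
This is at most $\alpha^2/4$ for some $i_0\le C_R\ell/\log\ell$. Let $E$ consist of the tensors of degree below $i_0$, tensored with $\varphi''$. We may take $N=(k+1)^{i_0}$, and $\log(k+1)\le C_R\ell$. ∎

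### C.4 Estimating the Value

Let $n'=\lceil(1+\tau^2)/\alpha^2\rceil$. Let $\mathcal A$ be the set of averages of $n'$ vectors $\Phi(z)$, at rational points $z$, that lie within $3\alpha$ of $E$. An average of $n'$ independent draws from $\nu$ has mean squared distance at most $1/n'\le\alpha^2$ from $\mathbb E_\nu\Phi$. By Lemma 4 and continuity of $\Phi$, every point of $\mathcal K$ is therefore within $2\alpha$ of $\mathcal A$.

For $\phi\in\mathcal A$, we can measure $\theta(\phi)$ with noise variance $\alpha^2$ using $n'$ evaluations, adding artificial noise if necessary. Make $2N$ such measurements. Choose each $\phi_i\in\mathcal A$ so that its current posterior variance $\sigma_i^2$ is at least half the supremum over $\mathcal A$.

The Gram matrix of the $\phi_i$ is a sum of two positive semidefinite matrices. One has rank at most $N$ and trace at most $2N$. The other has trace at most $18N\alpha^2$. Hence
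$$\sum_{i\le2N}\log\Big(1+\frac{\sigma_i^2}{\alpha^2}\Big)=\log\det\Big(I+\frac{\mathrm{Gram}}{\alpha^2}\Big)\le N\log\Big(1+\frac2{\alpha^2}\Big)+18N.$$
So some $\sigma_i^2$ is at most $C\alpha$. Posterior variances only decrease, so the final posterior covariance $\Sigma\preceq I$ satisfies $\|\Sigma^{1/2}\phi\|\le C\sqrt\alpha$ on $\mathcal A$, and hence on $\mathcal K$.

The gradient of $V_j(b)$ in $\theta$ is $\beta\,\mathbb E_\pi[\rho\Phi]$. The tilted law $\rho\pi$ has KL divergence at most $\log\mathbb E_\pi\rho^2$ from $\pi$. By Markov's inequality, $\mathbb E_\pi[\rho\Phi]\notin\mathcal K$ with probability at most $e^{p-H}=\alpha^p$. In every case $\|\mathbb E_\pi[\rho\Phi]\|\le1$.

Apply (12) conditionally on the measurements and then average. This gives
$$\|V_j(b)-\hat V_j(b)\|_p\le C\sqrt p\,\beta(\sqrt\alpha+\alpha)\le C\beta^2\sqrt\alpha.$$
By the choice of $\alpha$, the remaining terms of (14) contribute at most $\varepsilon/2$. The cost is at most $CJNn'\le(1+\tau^2)e^{C_R\ell^2/\log\ell}$. This proves Theorem 2. ∎

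## Appendix D. Proofs of the Lower Bounds

### D.1 Preliminaries

An algorithm of cost $\bar n$ can be stopped after $n\ge\lfloor10\bar n\rfloor$ evaluations at an extra error of at most $0.1$. We therefore consider algorithms with exactly $n$ evaluations and error at most $0.35$. Any event of $(f,x)$ with probability at least $0.9$ under the target then has probability at least $1/2$ under the algorithm.

Write $x_1,\dots,x_n$ for the queries, $x_{n+1}$ for the output, and $\zeta_i$ for the standardized noise. Let $\mathcal F_k$ be the history once $x_k$ has been chosen but before it is evaluated. We use two facts.

First, the posterior mean $\mu_n\in\mathcal H$ of $\theta$ satisfies
$$\mathbb E\|\mu_n\|^2\le n/(1+\tau^2).\tag{15}$$
Indeed, suppose that the current posterior covariance is $\Sigma\preceq I$, the next feature vector is $\phi$, and $\sigma^2=\langle\phi,\Sigma\phi\rangle$. The next martingale increment of the posterior mean has expected squared norm $\|\Sigma\phi\|^2/(\sigma^2+\tau^2)$, or zero if $\sigma=0$. This is at most $1/(1+\tau^2)$, because $\|\Sigma\phi\|^2\le\sigma^2\le1$.

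Second, suppose that $f$ is a sum of independent GPs, one of which is $f'\sim\mathcal{GP}(0,\kappa')$. For $\tau>0$,
$$\mathbb E[f'(x)\mid\mathcal F_k]=\frac1\tau\,\mathbb E\Big[\sum_{i<k}\zeta_i\,\kappa'(x,x_i)\ \Big|\ \mathcal F_k\Big].\tag{16}$$
This is the usual GP regression formula, since the posterior mean of the noise vector is $\tau(K+\tau^2I)^{-1}y$, where $K$ is the kernel matrix of the queries.

### D.2 Proof of Theorem 3(a)

Theorem 1 with $\varepsilon=1/100$ shows that $f(x)\ge\beta v/2$ with probability at least $0.9$ under the target. Hence
$$\mathbb P\big(f(x_{n+1})\ge\beta v/2\big)\ge1/2.\tag{17}$$
By (15),
$$\beta^2v^2/8\le\mathbb Ef(x_{n+1})^2\le1+n/(1+\tau^2).$$
Take $n=\lfloor10\bar n\rfloor$. ∎

### D.3 Proof of Theorem 3(b)

**Construction.** Let $n=\lceil c_1\tau^2\beta^2m/\log(\beta\tau)\rceil$ with $c_1$ small, and let $B=4(n+1)$. Take $\mathcal X=\mathbb R^d$, $G(z)=z/\sqrt d$, and
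$$f=m^{-1/2}\sum_{s=1}^mf_s.$$
The $f_s$ are independent GPs with kernels $\kappa_s(x,x')=e^{-B^{2s}\|x-x'\|^2/2}$. Their feature maps $\phi_s$ are $B^s$-Lipschitz.

The map $\Phi$ is $B^m/\sqrt d$-Lipschitz, so $D\to\infty$ as $d\to\infty$. Also,
$$\xi(\rho)=\frac1m\sum_s\big(1+2B^{2s}(1-\rho)/d\big)^{-d/2}.$$
For $d\ge2$, this gives $v\ge1/2$ and $\Lambda\le2B^{2m}$. For large $d$, (17) requires $\mathbb E|f(x_{n+1})|\ge\beta/8$. We show that this fails.

**Local noise sums.** Put
$$R_s=B^{-s}\sqrt{2\log(n+1)},\qquad R'_s=B^{-s}/\sqrt{n+1}.$$
Then $\kappa_s\le1/(n+1)$ at distances above $R_s$, and $4R_{s+1}\le R'_s\le R_s$.

For fixed $s$, $i_0$ and $N\le n$, sum the vectors $\zeta_i\phi_s(x_i)$ over the first $N$ indices $i\ge i_0$ with $\|x_i-x_{i_0}\|\le2R_s$. Use all such indices if there are fewer than $N$.

These indices are chosen predictably. Representing each $\zeta_i$ as a Brownian increment and applying Itô's formula shows that, for $p\ge2$, the norm of the sum has $L^p$ norm at most $\sqrt{pN}$. Let $\Xi$ be the maximum of these norms divided by $\sqrt N$, over all $(s,i_0,N)$. There are at most $mn^2$ choices. Taking $p$ of order $\log(2mn)$ and using Doob's inequality, we find that $\Xi^*=\max_k\mathbb E[\Xi\mid\mathcal F_k]$ satisfies
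$$\mathbb E\,\Xi^*\le C\sqrt{\log(2mn)}.$$

**Posterior means.** Let $N_{s,k}$ count the indices $i<k$ with $\|x_i-x_k\|\le3R_s$. If some earlier query lies within $R_s$ of $x_k$, let $i_0$ be the first one, and set
$$I=\{i_0\le i<k:\ \|x_i-x_{i_0}\|\le2R_s\}.$$
Otherwise set $I=\emptyset$. Then $|I|\le N_{s,k}$, and every earlier query outside $I$ is farther than $R_s$ from $x_k$. Since also $|\zeta_i|\le\Xi$ for all $i$,
$$\Big|\sum_{i<k}\zeta_i\kappa_s(x_k,x_i)\Big|\le\Xi\,(\sqrt{N_{s,k}}+1).$$
By (16),
$$\big|\mathbb E[f_s(x_k)\mid\mathcal F_k]\big|\le\frac{\Xi^*(\sqrt{N_{s,k}}+1)}{\tau\sqrt m}.\tag{18}$$

**Each query counts for one scale.** Let $k_s\le n+1$ be the first index with $\|x_{k_s}-x_{n+1}\|\le R'_s$. Every query counted by $N_{s,k_s}$ has distance in $(R'_s,4R_s]$ from $x_{n+1}$. These intervals are disjoint, so $\sum_sN_{s,k_s}\le n$.

Two further terms separate $f_s(x_{n+1})$ from the quantity in (18) at $k=k_s$:

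- The features $\phi_s(x_{n+1})$ and $\phi_s(x_{k_s})$ are within $(n+1)^{-1/2}$ of each other. Conditioning on $\mathcal F_{n+1}$ and using (15) gives $\mathbb E|f_s(x_{n+1})-f_s(x_{k_s})|\le1$.
- Each residual $f_s(x_k)-\mathbb E[f_s(x_k)\mid\mathcal F_k]$ is 1-sub-Gaussian. Their maximum absolute value over $k$ has expectation at most $C\sqrt{\log(2n)}$.

Summing over $s$, and using (18) and the Cauchy–Schwarz inequality, gives
$$\mathbb E|f(x_{n+1})|\le C\sqrt{\log(2mn)}\,\Big(\sqrt m+\frac1\tau\sqrt{\frac nm}\Big).$$
Since $\log(2mn)\le C\log(\beta\tau)$, this is below $\beta/8$ when $c$ and $c_1$ are small. The cost must therefore exceed $n/10$. ∎

### D.4 Proof of Theorem 3(c)

**Construction.** Let $d=\lfloor\beta\rfloor$, $M=\lceil e^{\sqrt d}\rceil$ and $\gamma=3d^{-1/4}$. A union bound over random unit vectors gives unit vectors $u_1,\dots,u_M\in\mathbb R^d$ with $|\langle u_i,u_{i'}\rangle|\le\gamma$ for $i\ne i'$. Take $\mathcal X=\mathbb R^d$, $g(x)=x$, and
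$$G(z)=\sum_{i\le M}\min\big\{1,\ (3-\|z/\sqrt d-8u_i\|)_+\big\}\,u_i.$$
The summands have disjoint supports. So $\|G\|\le1$ and $G$ is $d^{-1/2}$-Lipschitz, which gives Assumption 2 with $\Gamma=I/d$ and $R=1$.

The law $q$ is supported on the union $\mathcal T$ of the segments $[0,u_i]$. The Gaussian shift formula and Jensen's inequality give
$$q(\{u_i\})\ge e^{-32d}\,\mathbb P(\|Z\|\le2\sqrt d)\ge e^{-33d}.$$
Consequently,
$$q_\beta\big\{f\le\max_if(u_i)-40\big\}\le e^{-7d}.\tag{19}$$

Let $m=\lfloor\log d/(10\log\log d)\rfloor$. Split the expansion
$$\kappa(x,x')=e^{-(\|x\|^2+\|x'\|^2)/2}\sum_{k\ge0}\frac{\langle x,x'\rangle^k}{k!}$$
into degrees $k\le m$ and $k>m$. This writes $f=f_{\rm lo}+f_{\rm hi}$ as a sum of independent GPs. The second kernel satisfies $|\kappa_{\rm hi}(x,x')|\le|\cos\angle(x,x')|^m$, and $f_{\rm hi}(0)=0$.

**The target has a large high-degree reward.** Put $\bar v=1-1/e$ and $w=\mathbb P(\mathrm{Poisson}(1)>m)$. For large $d$,
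$$w\ge\frac1{e\,(m+1)!}\ge d^{-1/8}.$$
We have $\mathbb E(f(u_i)-f(u_{i'}))^2\ge2(\bar v-\gamma)$. The Sudakov–Fernique inequality therefore gives
$$\mathbb E\max_if(u_i)\ge\sqrt{2(\bar v-\gamma)\log M}-C.$$

At $tu_i$, the degrees $1,\dots,m$ have total variance $\mathbb P(1\le\mathrm{Poisson}(t^2)\le m)$. This is nondecreasing on $t\in[0,1]$, so it is at most $\bar v-w$. Their supremum over one segment has mean at most $C$ and, once centered, is $(\bar v-w)$-sub-Gaussian. Degree zero contributes at most $C$ in expectation. Thus
$$\mathbb E\max_{\mathcal T}f_{\rm lo}\le\sqrt{2(\bar v-w)\log M}+C.$$

The two expectations differ by at least $cd^{1/8}$, and both maxima have variance at most one. By (19), with probability at least $0.9$ under the target,
$$x\in\mathcal T\quad\text{and}\quad f_{\rm hi}(x)\ge cd^{1/8}.\tag{20}$$

**No algorithm finds such a point.** Let $n=\lfloor d^{m/10}\rfloor$. Say that $x\ne0$ *touches* $u_i$ if $|\cos\angle(x,u_i)|\ge\sqrt{2\gamma}$. If $x$ touches $N$ of the vectors, then for suitable signs
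$$N\sqrt{2\gamma}\le\Big\|\sum\pm u_i\Big\|\le\sqrt{N+N^2\gamma}.$$
Hence $N\le1/\gamma$.

Suppose that $u_i$ is first touched by $x_k$. By (16), the posterior mean of $f_{\rm hi}$ given $\mathcal F_k$ is bounded in absolute value on $[0,u_i]$ by
$$(2\gamma)^{m/2}\max_{k'}\mathbb E\Big[\sum_{k''\le n}|\zeta_{k''}|\ \Big|\ \mathcal F_{k'}\Big].$$
This bound is the same for all segments. By Doob's inequality, its expectation is at most $2n(2\gamma)^{m/2}\le2$.

Given $\mathcal F_k$, the residual on $[0,u_i]$ is a centered GP whose covariance is dominated by the prior covariance. Its supremum in absolute value has mean at most $C$ and, once centered, is 1-sub-Gaussian. Each of $x_1,\dots,x_{n+1}$ introduces at most $1/\gamma$ new segments, and a nonzero output in $\mathcal T$ touches its own segment. Therefore
$$\mathbb E\big[|f_{\rm hi}(x_{n+1})|\,\mathbf 1\{x_{n+1}\in\mathcal T\}\big]\le C\sqrt{\log((n+1)/\gamma)}\le C\log d.$$
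For large $d$, the output cannot satisfy (20) with probability $1/2$. The cost must exceed $n/10\ge\exp(c\log^2\beta/\log\log\beta)$. ∎

### D.5 Proof of Proposition 1

Let $w(x)=\mathcal N(y^\star;\mu_n(x),\sigma_n^2(x)+\tau^2)$ and $\nu\propto wq$. By Jensen's inequality,
$$D_{\rm KL}(\nu\|q)\le\log\sup w-\mathbb E_q\log w\le\tfrac12\log(1+\tau^{-2})+\frac{\mathbb E_q(y^\star-\mu_n(x))^2}{2\tau^2}.$$
For fixed $x$, the variable $\mu_n(x)$ is centered with variance at most one. Hence $\mathbb ED_{\rm KL}(\nu\|q)\le((y^\star)^2+2)/(2\tau^2)$.

Both $\mathbb E|f(X)-\mu_n(X)|$ and $\mathbb E|\mathbb E_q\mu_n|$ are at most one. Given the data, $\mu_n\circ G$ is $\lambda\|\mu_n\|$-Lipschitz. By (11), (15) and the Cauchy–Schwarz inequality,
$$\mathbb E|\mu_n(X)-\mathbb E_q\mu_n|\le\lambda\sqrt{\frac n{1+\tau^2}}\sqrt{\frac{(y^\star)^2+2}{\tau^2}+2}\le\frac\lambda\tau\sqrt{n((y^\star)^2+2)}.$$
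Adding the three terms proves the claim. ∎
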